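# Jacobian-free neural networks for the NCP with $P_0$-functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient neural networks for the nonlinear complementarity problem (NCP) apply to $P_0$-functions, but they need the Jacobian of the problem map $F$. In the projection network, neuron $i$ sees only $x_i$ and $F_i(x)$, but this network is already unstable for some $3\times3$ $P$-matrices. We show that the instability is caused by the NCP function and not by the architecture. We give one explicit $C^\infty$ NCP function whose Jacobian-free network makes every isolated compact set of solutions asymptotically stable, in every dimension and for every locally Lipschitz $P_0$-function. For linear problems, this property characterizes $P_0$-matrices. If the Fischer–Burmeister residual has bounded level sets, a large power of our function enlarges the region of attraction to contain any given bounded set. For linear problems with a $P_0\cap R_0$ matrix, a large power gives global convergence.

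For Lipschitz uniform $P$-functions, powers of the natural residual suffice. A large common exponent gives global convergence, which is exponential after normalization by one shared scalar. Distinct exponents in $(0,1)$ give local finite-time convergence, which becomes global under a decaying saturation, with no parameter depending on $F$. Our sufficient common exponent is exponential in the dimension, and no fixed common power of the natural residual works for all $P$-matrices.

*Keywords:* Complementarity Functions, Natural Residual Function, Neural Network, $P_0$-Function

*MSC:* 90C33, 37N40, 34D20

## 1. Motivation

Given $F:\mathbb R^n\to\mathbb R^n$, the problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$
We write SOL($F$) for its solution set. An NCP function is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is $\{a\ge0,\ b\ge0,\ ab=0\}$. The standard examples are the natural residual (NR) function $\min\{a,b\}$ and the Fischer–Burmeister (FB) function, which we take with the sign
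$$\chi(a,b)=a+b-\sqrt{a^2+b^2}.$$

An NCP function turns the problem into a system $\Phi_i(x):=\phi(x_i,F_i(x))=0$. The associated gradient network is
$$\dot x=-\rho\,\nabla\Phi(x)\,\Phi(x),\qquad \rho>0. \tag{1}$$
With the FB function, its equilibria solve the problem whenever $F$ is a continuously differentiable $P_0$-function [11]. Alcantara and Chen [1] used the signed power
$$f_p(t)=\operatorname{sgn}(t)|t|^p,\qquad p>0,$$
to construct three generalizations of the NR function for use in (1). They asked how $p$ influences convergence, and they suspected that the region of attraction shrinks as $p$ grows.

Whatever $\phi$ is chosen, (1) requires $F$ to be differentiable, and each neuron must receive the residuals of the others weighted by derivatives of $F$. It is much simpler to delete the Jacobian:
$$\dot x_i=-\rho\,\phi_i(x_i,F_i(x)),\qquad i=1,\dots,n. \tag{2}$$
Here each $\phi_i$ is an NCP function. The network has one layer, no auxiliary states, and no communication other than through $F$.

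With $\phi_i=\min$, network (2) is the projection network [14]. Its convergence theory rests on monotonicity or related conditions. For $F(x)=Mx+q$, a recent theorem of Retnaraj, Betteti, Bullo and Cortés [13] gives global exponential stability when $-M$ is Lyapunov diagonally stable. This cannot be extended to $P$-matrices, which may have eigenvalues with negative real part. The derivative-free descent method of Geiger and Kanzow [7] also assumes monotonicity. Fisher and Fuller [5] and McFadden [12] stabilize $P$-matrices by assigning widely separated gains to the coordinates, but the gains must be fitted to the problem.

We therefore ask whether a suitable NCP function allows (2) to reach the $P_0$ class, as (1) does. It does, and the signed power used in [1] is the main tool. Our contributions are the following.

(i) One explicit smooth NCP function makes every isolated compact set of solutions asymptotically stable under (2), for all $n$ and all locally Lipschitz $P_0$-functions. Under growth conditions on the residual, large powers of this function give semiglobal or global convergence (Theorem 3.1).

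(ii) For linear problems the class $P_0$ is exact. If $M$ is not a $P_0$-matrix, then for some $q$ there is an isolated solution that no locally Lipschitz NCP functions with the sign of $\min$ can stabilize (Theorem 4.1).

(iii) For a Lipschitz uniform $P$-function, every sufficiently large power of the NR function gives global convergence. After a scalar normalization the convergence is exponential, with an explicit rate independent of $p$ (Theorem 3.2).

(iv) For the same class, any distinct exponents in $(0,1)$ give local finite-time convergence. A fixed time-dependent saturation makes this global (Theorem 3.3).

(v) If three neurons share an NCP function that behaves like a power of $b$ near a point of the positive $a$-axis, then some $P$-matrix problem is unstable (Proposition 4.1).

To our knowledge, no network of the form (2) was previously known to work on the whole $P_0$ class. These results concern (2); we make no claim about the region of attraction of (1).

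Section 2 introduces the functions and their properties. Section 3 contains the stability analysis, Section 4 examines the necessity of the hypotheses, and Section 5 concludes.

## 2. Power-Type NCP Functions

Throughout, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_1$ is the $\ell_1$ norm. Balls and Lipschitz constants refer to the maximum norm.

The map $F$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is a *uniform $P$-function* with modulus $\mu>0$ if
$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2\qquad\forall x,y\in\mathbb R^n.$$
For $F(x)=Mx+q$, these conditions mean that all principal minors of $M$ are nonnegative, respectively positive. The matrix $M$ is an *$R_0$-matrix* if $0$ is the only solution for $q=0$. See [4] for these notions.

For $p>0$, put $G_p(t)=t^p\exp(-p\,e^{1/t})$ for $t>0$, and $G_p(0)=0$. Our two families are
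$$\phi^p(a,b)=f_p(\min\{a,b\}),\qquad \psi^p(a,b)=\operatorname{sgn}(\chi(a,b))\,G_p(|\chi(a,b)|). \tag{3}$$
Note that $\psi^p=f_p\circ\psi^1$. The function $\phi^p$ is implicit in [1, (13)–(14)], where it is the factor by which the second symmetrization differs from the first.

**Proposition 2.1.** *For every $p>0$, the functions $\phi^p$ and $\psi^p$ are NCP functions with the same sign as $\min\{a,b\}$, and $\psi^p\in C^\infty(\mathbb R^2)$. Moreover,*
$$G_p(\tau v)\le\tau^{\,p(1+e^{1/v}/v)}\,G_p(v)\qquad\forall v>0,\ \tau\in[0,1]. \tag{4}$$

**Proof.** The first claim holds because $\chi$ has the sign of $\min$.

The function $\operatorname{sgn}(t)G_p(|t|)$ is smooth, and all its derivatives vanish to infinite order at $0$. Put $\varrho=\sqrt{a^2+b^2}$. Away from the origin, $\chi$ is smooth and its derivatives of order $k\ge0$ are $O(\varrho^{1-k})$. Hence every derivative of $\psi^p$ tends to zero at the origin faster than any power of $\varrho$, which proves smoothness.

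Finally, $tG_p'(t)/G_p(t)=p(1+e^{1/t}/t)$ is decreasing in $t$. Integrating $(\log G_p)'$ over $[\tau v,v]$ gives (4). □

We use the residual maps
$$R^{\rm NR}_i(x)=\min\{x_i,F_i(x)\},\qquad R^{\rm FB}_i(x)=\chi(x_i,F_i(x)).$$
When $R$ denotes one of them, we write $V(x)=\|R(x)\|$. The following property is what the stability analysis needs.

**Definition 2.1.** Let $0<m\le L$ and $v=V(x)>0$. We say that $R$ is *$(m,L)$-expanding at $x$* if both of the following hold.

(a) $R$ is $L$-Lipschitz on the closed ball of radius $v/(4L)$ about $x$.

(b) Suppose that $0<\|d\|\le v/(4L)$, and that $d_i\neq0$ only if $|R_i(x)|\ge v/2$ and $d_iR_i(x)>0$. Then some index $i$ with $d_i\ne0$ satisfies
$$|R_i(x+d)|\ge|R_i(x)|+m\|d\|.$$

The property is preserved when $m$ is decreased.

**Proposition 2.2.** *Let $F$ be an $L$-Lipschitz uniform $P$-function with modulus $\mu$, where $L\ge1$. Put $m=\mu/L$ and $R=R^{\rm NR}$. Then $R$ is $L$-Lipschitz, and for all $x\ne y$ there are an index $i$ and a sign $\sigma\in\{\pm1\}$ such that*
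$$\sigma(x_i-y_i)\ge m\|x-y\|,\qquad \sigma(R_i(x)-R_i(y))\ge m\|x-y\|. \tag{5}$$
*In particular, $R$ is $(m,L)$-expanding wherever $V>0$.*

**Proof.** The Lipschitz bound is clear, and $m\le1$ because $\mu\le L$. Choose $i$ as in the definition of a uniform $P$-function. By symmetry we may assume that $x_i>y_i$.

From $x_i-y_i\le\|x-y\|$ we get $F_i(x)-F_i(y)\ge\mu\|x-y\|\ge m\|x-y\|$. From $F_i(x)-F_i(y)\le L\|x-y\|$ we get $x_i-y_i\ge m\|x-y\|$. Both arguments of the minimum thus increase by at least $m\|x-y\|$, which proves (5). Applying (5) to the points $x+d$ and $x$ gives the last claim. □

For a $P_0$-function, the NR residual need not be expanding. The FB residual is, with a modulus that degenerates only polynomially in $V$.

**Proposition 2.3.** *Let $F$ be a $P_0$-function, $R=R^{\rm FB}$, $v=V(x)>0$ and $L\ge1$. Suppose that, on the closed ball of radius $v/(4L)$ about $x$, the map $R$ is $L$-Lipschitz and $\|y\|,\|F(y)\|\le\beta$. Then $R$ is $(m,L)$-expanding at $x$, with*
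$$m=L\Big(\frac{v^2}{128L\beta^2}\Big)^n .$$

**Proof.** The function $\chi$ is nondecreasing in each variable. We first show that
$$\partial_a\chi(a,b)\ge\frac{\chi(a,b)^2}{16\beta^2}\qquad\text{for } |a|,|b|\le\beta,\ (a,b)\ne0. \tag{6}$$
If $a<0$, then $\partial_a\chi=1-a/\varrho\ge1$, while $|\chi|\le4\beta$. If $a\ge0$, then $|\chi|\le2|b|$ and
$$\partial_a\chi=\frac{b^2}{\varrho(\varrho+a)}\ge\frac{b^2}{4\beta^2}.$$
So (6) holds in both cases.

Put $\gamma=v^2/(64\beta^2)\le1/4$ and $\theta=\gamma/(2L)$. Let $d$ be as in Definition 2.1. The $n$ intervals $[\theta^{j+1}\|d\|,\theta^j\|d\|)$, $0\le j\le n-1$, are disjoint, and together they contain at most $n-1$ of the numbers $|d_i|$. Hence there is $t$ with $\theta^{n-1}\|d\|\le t\le\|d\|$ such that every $|d_i|$ is either at least $t$ or less than $\theta t$.

Let $d'$ be obtained from $d$ by replacing the entries of the second kind by zero. Then $d'\ne0$. By the $P_0$ property, there is $i$ with $|d_i|\ge t$ and
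$$\sigma\big(F_i(x+d')-F_i(x)\big)\ge0,\qquad\text{where }\sigma=\operatorname{sgn}d_i=\operatorname{sgn}R_i(x).$$
By monotonicity, $\sigma\chi\ge v/2$ on the segment from $(x_i,F_i(x))$ to $(x_i+d_i,F_i(x))$. So (6) gives $\partial_a\chi\ge\gamma$ on this segment, and
$$\sigma R_i(x+d')\ge\sigma\chi(x_i+d_i,F_i(x))\ge|R_i(x)|+\gamma t.$$
Since $\|d-d'\|\le\theta t$ and $\gamma=2L\theta$, we conclude that
$$|R_i(x+d)|\ge|R_i(x)|+L\theta t\ge|R_i(x)|+L\theta^n\|d\|. \qquad\square$$

## 3. Stability Analysis

With a steep activation, only the neurons whose residuals are nearly maximal move appreciably. This is a smooth version of the Gauss–Southwell rule; see [6] for its convergence theory for linear systems. The maximal residual $V$ can still increase along a trajectory. The next lemma shows that it decreases over a suitably chosen window.

The lemma is related to two results for constant matrices: the oscillation inequality for the Skorokhod problem [2], and the boundedness criterion for Lotka–Volterra systems [9, Chapter 15]. Neither is used in the proof.

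**Lemma 3.1.** *Let $0<m\le L$, $K=32nL/m$ and $\nu=nK^{n+1}$. Let $G:[0,\infty)\to[0,\infty)$ be continuous and vanish only at $0$. Suppose that a curve satisfies*
$$\dot x_i=-c(t)\operatorname{sgn}(R_i(x))\,G(|R_i(x)|),\qquad t_0\le t\le t_1,$$
*where $c$ is positive and continuous. Assume that, at every point $x$ of the curve, $R$ is $(m,L)$-expanding and $G(\tau V(x))\le\tau^\nu G(V(x))$ for all $\tau\in[0,1]$. Then*
$$V(x(t_1))+\frac m{2n}\int_{t_0}^{t_1}\|\dot x\|_1\,dt\le\frac54\,V(x(t_0)). \tag{7}$$

**Proof.** Since $V>0$ on the curve, we can parametrize it by $\ell_1$ arc length as $z:[0,T]\to\mathbb R^n$. Put $u=-z'$. Then $\|u\|_1=1$, and $u_i$ has the sign of $R_i(z)$.

With $\tau_i=|R_i(z)|/V(z)$, we have $|u_i|\le G(|R_i(z)|)/G(V(z))\le\tau_i^\nu$. Since $\tau^\nu(1-\tau)\le1/\nu$ on $[0,1]$,
$$\sum_i|u_i|\,\big(V(z)-|R_i(z)|\big)\le K^{-n-1}V(z). \tag{8}$$

Fix $s\in[0,T]$, and put $r=R(z(s))$ and $v=\|r\|$. We claim that if $s\ge v/(4LK)$, then there is $\ell\in(0,s]$ with
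$$V(z(s-\ell))\ge v+\frac{m\ell}{2n}. \tag{9}$$

At most $n-1$ of the gaps $v-|r_i|$ are nonzero. Hence one of the $n$ intervals $(vK^{-j-1},vK^{-j}]$, $1\le j\le n$, contains no gap. Write this interval as $(\eta/K,\eta]$, so that $vK^{-n}\le\eta\le v/K$. Set
$$S=\{i:\ v-|r_i|\le\eta/K\},\qquad \ell=\frac{\eta}{4L}\le s .$$
On the window $[s-\ell,s]$ we have $\|R(z)-r\|\le\eta/4$, and in particular $V(z)\le2v$. This has two consequences throughout the window.

- For $i\in S$ we have $|r_i|\ge v/2>\eta/4$, so $u_i$ keeps the sign of $r_i$.
- For $i\notin S$ we have $V(z)-|R_i(z)|\ge\eta/2$. By (8), $\sum_{i\notin S}|u_i|\le4vK^{-n-1}/\eta\le4/K$.

Let $d$ agree with $z(s-\ell)-z(s)=\int_{s-\ell}^s u$ on $S$ and vanish off $S$. There is no cancellation in the coordinates of $S$, so $\|d\|_1\ge(1-4/K)\ell\ge3\ell/4$. Thus
$$\frac{3\ell}{4n}\le\|d\|\le\ell,\qquad \|z(s-\ell)-z(s)-d\|\le\frac{4\ell}K .$$
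The vector $d$ is admissible in Definition 2.1 at $z(s)$. Hence some $i\in S$ satisfies $|R_i(z(s)+d)|\ge v-\eta/K+3m\ell/(4n)$. Since $\eta=4L\ell$,
$$V(z(s-\ell))\ge v+\frac{3m\ell}{4n}-\frac{8L\ell}{K}=v+\frac{m\ell}{2n}.$$
This proves (9).

Now let $s$ be the smallest maximizer of $H(s)=V(z(s))+ms/(2n)$ on $[0,T]$, and again put $v=V(z(s))$. Inequality (9) would give $H(s-\ell)\ge H(s)$, so we must have $s<v/(4LK)$. The Lipschitz bound about $z(s)$ then gives $v\le V(z(0))+v/(4K)$. Therefore
$$H(T)\le H(s)\le v+Ls\le\frac{4K+1}{4K-1}\,V(z(0))\le\frac54V(z(0)). \qquad\square$$

We come to the main result. A nonempty compact set $\Sigma$ is an *isolated compact set of solutions* if $\Sigma=\mathrm{SOL}(F)\cap\overline U$ for some bounded open set $U\supset\Sigma$. Examples are an isolated solution, and SOL($F$) itself when it is nonempty and bounded. Asymptotic stability of a set is understood in terms of the distance to the set.

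**Theorem 3.1.** *Let $F$ be a locally Lipschitz $P_0$-function, let $V=\|R^{\rm FB}\|$, and consider the network*
$$\dot x_i=-\rho\,\psi^p(x_i,F_i(x)),\qquad i=1,\dots,n. \tag{10}$$

**(a)** *For every $p>0$, every isolated compact set of solutions is asymptotically stable.*

**(b)** *Let $U$ be a bounded open set with $v_U:=\min_{\partial U}V>0$. For all sufficiently large $p$, every trajectory with $x^0\in U$ and $V(x^0)\le v_U/2$ stays in $U$ and approaches* SOL($F$). *In particular, if $V$ has bounded level sets, then any given bounded set lies in the region of attraction of* SOL($F$) *for all sufficiently large $p$.*

**(c)** *Suppose that $F$ is globally Lipschitz and that $\|x\|\le C(1+V(x))$ for some $C$ and all $x$. Then* SOL($F$) *is nonempty and is globally asymptotically stable for all sufficiently large $p$. This applies to $F(x)=Mx+q$ with $M\in P_0\cap R_0$.*

**Proof.** Put $R=R^{\rm FB}$. The vector field of (10) is locally Lipschitz, and its zeros are exactly the solutions. In (a), take $U$ from the definition of $\Sigma$, so that $v_U>0$. In (c), take $U=\mathbb R^n$ and $v_U=\infty$.

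In all three cases there are $L\ge1$ and $c_0\in(0,1]$ such that
$$R\text{ is }\big(c_0\min\{1,V(x)\}^{2n},\,L\big)\text{-expanding at each }x\in U\text{ with }0<V(x)<v_U. \tag{11}$$
For bounded $U$, this follows from Proposition 2.3, with $L$ and $\beta$ chosen on the compact set of points within distance $v_U$ of $\overline U$. In case (c), $R$ is globally Lipschitz, and Proposition 2.3 applies with $\beta=C'(1+V(x))$ for a constant $C'$.

For a finite $\alpha\in(0,v_U/2]$, consider the band
$$B_\alpha=\{x\in U:\ \alpha/2\le V(x)\le3\alpha/2\}.$$
On $B_\alpha$, the map $R$ is $(m_\alpha,L)$-expanding with $m_\alpha=c_0\min\{1,\alpha/2\}^{2n}$. By (4), Lemma 3.1 applies to pieces of trajectories in $B_\alpha$ provided that
$$p\Big(1+\frac{e^{1/(2\alpha)}}{2\alpha}\Big)\ \ge\ n\Big(\frac{32nL}{m_\alpha}\Big)^{n+1}. \tag{12}$$
The right side is at most a constant times $\max\{1,1/\alpha\}^{2n(n+1)}$. Hence, for each fixed $p>0$, inequality (12) holds for all sufficiently small $\alpha$. For all sufficiently large $p$, it holds for every $\alpha$.

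Let $x^0\in U$ with $0<\alpha:=V(x^0)\le v_U/2$, and suppose that (12) holds at $\alpha$ and at all smaller levels. Follow the trajectory until $V$ first equals $\alpha/2$ or $3\alpha/2$. It cannot meet $\partial U$ before that time, since $3\alpha/2<v_U$.

By (7), on this piece we have $V\le5\alpha/4$, and the length is at most $5n\alpha/(2m_\alpha)$. The speed is at least $\rho G_p(\alpha/2)>0$. So the trajectory reaches the level $\alpha/2$ in finite time. Repeating the argument at the levels $\alpha/2,\alpha/4,\dots$, we obtain
$$x(t)\in U,\qquad V(x(t))\le\tfrac54V(x^0)\quad\forall t\ge0,\qquad V(x(t))\to0. \tag{13}$$
The trajectory is bounded in all three cases. Hence it exists for all time, and its limit points are solutions.

This proves the first claim of (b). For the second, take for $U$ a ball that contains the given set and is so large that $v_U$ exceeds twice the supremum of $V$ on that set.

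In (a), (13) holds for all $x^0$ near $\Sigma$, which gives attractivity. For every open neighborhood $N$ of $\Sigma$, the function $V$ is bounded away from zero on the compact set $\overline U\setminus N$. So (13) also gives Lyapunov stability.

In (c), (13) holds for every $x^0$. Thus SOL($F$) is nonempty, compact and globally attractive, and it is stable by (a).

Finally, let $M\in R_0$. The function $V_0(x)=\max_i|\chi(x_i,(Mx)_i)|$ is continuous, positively homogeneous and positive for $x\ne0$. Since $|V-V_0|\le2\|q\|$, the growth condition in (c) holds. □

**Remark 3.1.** Network (10) is very slow near the solution set, because $\psi^p$ is flat there. This is a matter of time parametrization. Multiplying the vector field by the scalar $V/G_p(V)$ preserves the orbits and makes the speed at least $\rho V$. By the length bound in the proof, halving the residual from the level $\alpha$ then takes time at most $5n/(\rho m_\alpha)$. Summing over the levels gives $V(x(t))=O(t^{-1/(2n)})$ on the trajectories covered by the proof. The price is one signal shared by all neurons.

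For uniform $P$-functions the modulus does not degenerate, and pure powers suffice.

**Theorem 3.2.** *Let $F$ be an $L$-Lipschitz uniform $P$-function with modulus $\mu$, where $L\ge1$. Put $V=\|R^{\rm NR}\|$, and let*
$$p\ge n\,(32nL^2/\mu)^{n+1}.$$
*Then* NCP($F$) *has a unique solution $x^*$, and the following hold.*

**(a)** *The point $x^*$ is globally asymptotically stable for $\dot x_i=-\rho\,\phi^p(x_i,F_i(x))$, and $\|x(t)-x^*\|=O(t^{-1/(p-1)})$.*

**(b)** *Every trajectory of the normalized network $\dot x_i=-\rho\,V(x)^{1-p}\,\phi^p(x_i,F_i(x))$, with right side $0$ at $x^*$, satisfies*
$$\|x(t)-x^*\|\le\frac{3nL^2}{\mu}\,\|x^0-x^*\|\,\exp\Big(-\frac{\rho\mu}{3nL}\,t\Big).$$

**Proof.** Put $m=\mu/L$. By (5), there is at most one solution. Both vector fields are locally Lipschitz. For (b), this holds because $r\mapsto\|r\|^{1-p}(f_p(r_i))_i$ is positively homogeneous of degree one and locally Lipschitz away from $0$. Hence $V>0$ along every nonconstant trajectory.

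By Proposition 2.2, Lemma 3.1 applies with $G(t)=t^p$ on every time interval. So each trajectory has finite length, exists for all time, and converges. Its limit is an equilibrium, and therefore is the solution $x^*$.

By (7), the remaining length $\lambda(t)=\int_t^\infty\|\dot x\|_1$ satisfies
$$\|x(t)-x^*\|\le\lambda(t)\le\frac{3n}{m}V(x(t)),\qquad \lambda(0)\le\frac{3nL}{m}\|x^0-x^*\|.$$
This gives stability. In (a) we have $-\dot\lambda\ge\rho V^p\ge\rho\,(m\lambda/(3n))^p$. In (b) we have $-\dot\lambda\ge\rho V\ge\rho m\lambda/(3n)$. Integrating gives the two rates. □

There is a second way to use the exponent, which needs no large powers. It relies on the fact that $p$ may be any positive real number. The successive elimination in the proof goes back to [5, 12], and separated time scales are standard in stochastic approximation [3]. The new point is that distinct powers produce the separation from the state itself, so nothing has to be tuned.

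For $\varepsilon\in(0,\infty]$, consider
$$\dot x_i=-\rho\,\operatorname{sgn}(R^{\rm NR}_i(x))\,\min\{|R^{\rm NR}_i(x)|,\varepsilon\}^{p_i},\qquad i=1,\dots,n. \tag{14}$$
For $\varepsilon=\infty$, this is (2) with $\phi_i=\phi^{p_i}$. The right side is continuous but need not be Lipschitz, so the statements below refer to every solution of (14).

**Theorem 3.3.** *Let $p_1,\dots,p_n\in(0,1)$ be distinct, and let $F$ be a Lipschitz uniform $P$-function with solution $x^*$.*

**(a)** *For $\varepsilon=\infty$, the point $x^*$ is Lyapunov stable, and every trajectory starting near $x^*$ equals $x^*$ after a finite time.*

**(b)** *For every sufficiently small constant $\varepsilon$, every trajectory equals $x^*$ after a finite time.*

**(c)** *The conclusion of* (b) *also holds for $\varepsilon=1/(1+t)$, a choice that does not depend on $F$.*

**Proof.** Relabel the coordinates so that $p_1<\dots<p_n$. Choose $\Delta>0$ with $p_{i+1}-p_i\ge\Delta$ for all $i<n$. Let $R$, $L$ and $m$ be as in Proposition 2.2.

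For $0\le k\le n$, let $h^k(x)$ be the point that agrees with $x$ in the coordinates $i>k$ and satisfies $R_1=\dots=R_k=0$. It exists and is unique, by Theorem 3.2 applied to the first $k$ variables. We have $h^0(x)=x$ and $h^n(x)=x^*$.

When (5) is applied to distinct points $h^k(x)$ and $h^k(y)$, the index must exceed $k$. Hence
$$\|h^k(x)-h^k(y)\|\le m^{-1}\max_{i>k}|x_i-y_i|. \tag{15}$$
Put $e_k(x)=x_k-h^k_k(x)$. If $h^{k-1}(x)\ne h^k(x)$, the index given by (5) for these two points must be $k$. Hence, in all cases,
$$\|h^{k-1}(x)-h^k(x)\|\le\frac{|e_k|}m,\qquad \operatorname{sgn}(e_k)\,R_k(h^{k-1}(x))\ge m|e_k|. \tag{16}$$

Define
$$\Gamma=1+\frac{2L}{m^2},\qquad W(x)=\max_k\Gamma^{-k}|e_k(x)|.$$
By (15), $W$ is Lipschitz, and $W(x^*)=0$. By (16), $\|x-x^*\|\le n\Gamma^nW(x)/m$. Consequently
$$\|R(x)\|\le C\,\frac{mW(x)}2,\qquad C:=\frac{2nL\Gamma^n}{m^2}\ge1 .$$

Suppose that $W(x)>0$ and that $k$ attains the maximum. Then $\sum_{j<k}|e_j|\le|e_k|/(\Gamma-1)$. By (16),
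$$\operatorname{sgn}(e_k)R_k(x)\ge m|e_k|-\frac Lm\sum_{j<k}|e_j|\ge\frac{m|e_k|}2\ge\frac{mW}2 .$$
Put $y=\min\{mW/2,\varepsilon\}$, and choose $\varepsilon_0\in(0,1]$ with $C\varepsilon_0^\Delta\le m/2$. If $y\le\varepsilon_0$, then
$$\operatorname{sgn}(e_k)\,\dot x_k\le-\rho y^{p_k},\qquad |\dot x_j|\le\rho\,(Cy)^{p_j}\le\frac{\rho m}2\,y^{p_k}\quad(j>k).$$

At almost every time, $W$ and all the $e_j$ are differentiable along the trajectory. At such a time with $0<y\le\varepsilon_0$, we have $\dot W=\Gamma^{-k}\frac{d}{dt}|e_k|$. By (15),
$$\Big|\frac d{dt}h^k_k(x)\Big|\le m^{-1}\max_{j>k}|\dot x_j|\le\frac{\rho}{2}y^{p_k}.$$
Therefore
$$\dot W\le-\frac\rho2\,\Gamma^{-n}\,y^{p_n}\qquad\text{almost everywhere on }\{0<y\le\varepsilon_0\}. \tag{17}$$

In (a), if $mW(x^0)/2<\varepsilon_0$, then (17) shows that $W$ is nonincreasing. Since $p_n<1$, it vanishes after a finite time. In (b), take $\varepsilon\le\varepsilon_0$, so that (17) applies whenever $W>0$.

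In (c), the speed is bounded, so trajectories exist for all time, and (17) applies for $t\ge1/\varepsilon_0$. Moreover, $y\ge\min\{mW/2,1\}/(1+t)$. The function $w\mapsto\min\{mw/2,1\}^{-p_n}$ is integrable on bounded intervals, whereas $\int^\infty(1+t)^{-p_n}dt=\infty$. So $W$ again vanishes after a finite time. □

## 4. Necessity of the Hypotheses

We first show that, for linear problems, Theorem 3.1(a) reaches the largest possible class. We use the following classical fact [10, Theorem 52.1]: if $x^*$ is an asymptotically stable equilibrium of $\dot x=-\Phi(x)$, where $\Phi$ is locally Lipschitz, then the local Brouwer degree of $\Phi$ at $x^*$ is $+1$.

**Theorem 4.1.** *Fix $p>0$. A matrix $M$ is a $P_0$-matrix if and only if, for every $q$, every isolated solution of the problem with $F(x)=Mx+q$ is asymptotically stable under* (10).

*If $M$ is not a $P_0$-matrix, then for some $q$ there is an isolated solution that is not asymptotically stable under any network* (2) *whose functions $\phi_i$ are locally Lipschitz and have the sign of $\min$.*

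**Proof.** By Theorem 3.1(a) and Proposition 2.1, it suffices to prove the second statement. Suppose that $\det M_{II}<0$ for an index set $I$. Let $x^*$ be the indicator vector of $I$, and choose $q$ so that $F(x^*)$ is the indicator vector of the complement of $I$.

Near $x^*$, we have $R^{\rm NR}_i=F_i$ for $i\in I$ and $R^{\rm NR}_i=x_i$ for $i\notin I$. So $R^{\rm NR}$ is affine near $x^*$, with determinant $\det M_{II}$. Thus $x^*$ is an isolated zero of local degree $-1$.

The map $\Phi_i=\rho\,\phi_i(x_i,F_i)$ has the same componentwise signs as $R^{\rm NR}$. The linear homotopy between the two maps therefore has no other zero near $x^*$. Hence $\Phi$ also has local degree $-1$, and $x^*$ is not asymptotically stable. □

Next we show why the usual NCP functions fail in (2). The example is a damped form of the three-player cycle used by Hart and Mas-Colell [8]. For $\delta>0$, let
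$$M_\delta=\begin{pmatrix}\delta&1&0\\0&\delta&1\\1&0&\delta\end{pmatrix}.$$
Its principal minors are $\delta$, $\delta^2$ and $1+\delta^3$, so it is a $P$-matrix.

**Proposition 4.1.** *Let $\phi$ be a continuous NCP function. Suppose that, for some $a_0,c,p>0$,*
$$\phi(a,b)=c\,f_p(b)\,(1+o(1))\qquad\text{as }(a,b)\to(a_0,0).$$
*Let $x^*=(a_0,a_0,a_0)^T$ and $F(x)=M_\delta(x-x^*)$, where*
$$0<\delta<\frac{\min\{1,p\}}{6(p+1)} .$$
*Then $x^*$ is unstable under* (2) *with $\phi_1=\phi_2=\phi_3=\phi$.*

**Proof.** Indices are taken modulo $3$. Use $r=F(x)$ as coordinates, and put
$$u_i=f_p(r_i),\qquad N=\sum_i|r_i|^{p+1},\qquad Q=-\sum_i r_ir_{i+1}.$$
Near $x^*$ we have $\dot r_i=-\rho c(\delta u_i+u_{i+1})+o(\|r\|^p)$. Hence
$$\frac{\dot Q}{\rho c}=\sum_iu_i(r_i+r_{i+1})+\delta\sum_iu_i(r_{i+1}+r_{i+2})+o(N). \tag{18}$$
By Hölder's inequality, the second sum is at least $-2N$.

Some product $r_ir_{i+1}$ is nonnegative. By cyclic symmetry we may assume that $r_3r_1\ge0$. The first sum is then at least $N-|r_1|^p|r_2|-|r_2|^p|r_3|$. For $\theta>0$, Young's inequality gives
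$$|r_1|^p|r_2|\le\frac{p|r_1|^{p+1}+|r_2|^{p+1}}{p+1},\qquad |r_2|^p|r_3|\le\frac{p\theta|r_2|^{p+1}+\theta^{-p}|r_3|^{p+1}}{p+1}.$$
Take $\theta=1-1/(3\max\{1,p\})$. Then $p(1-\theta)=\min\{1,p\}/3$, and Bernoulli's inequality gives $\theta^{-p}\le1+\min\{1,p\}/2$. So the first sum in (18) is at least $\min\{1,p\}\,N/(3(p+1))$.

It follows that $\dot Q\ge c'N$ on a small closed ball about $x^*$, for some $c'>0$. The function $Q$ is positive at the points $r=(t,-t,0)$, which are arbitrarily close to $0$. If a trajectory from such a point stayed in the ball, then $Q$, and hence $N$, would remain bounded away from zero. This would force $Q\to\infty$, a contradiction. □

**Remark 4.1.**

(a) Proposition 4.1 applies with $p=1$ to $\min$ and $\chi$. It also applies with $p=1$ to the generalized NR function of [1] and to its first symmetrization, whatever their exponent. None of these functions can replace $\psi^p$ in Theorem 3.1(a).

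(b) Applied to $\phi^p$ with $p\ge1$, it shows that stability for $M_\delta$ requires $p\ge1/(6\delta)-1$. So the exponent in Theorem 3.2 must depend on the problem.

(c) If three of the exponents in (14) coincide, then Theorem 3.3(a) fails for the direct sum of a suitable $M_\delta$ and an identity matrix. We do not treat exponents that coincide only in pairs.

## 5. Concluding Remarks

We have shown that a neural network for the NCP needs neither derivatives nor monotonicity to be asymptotically stable on the class of locally Lipschitz $P_0$-functions, as long as the solutions form an isolated compact set. A single NCP function suffices, and for linear problems the class cannot be enlarged. In the Jacobian-free architecture, the exponent acts in two ways. A large common exponent concentrates the motion on the largest residuals, which gives the semiglobal and global results of Theorems 3.1 and 3.2. Distinct exponents separate the time scales of the neurons, which gives the finite-time results of Theorem 3.3.

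These results are theoretical, and we report no numerical experiments. Theorem 3.1 gives convergence to the solution set, and not necessarily to a single point. The sufficient exponent in Theorem 3.2 and our bound on the settling time in Theorem 3.3 are exponential in $n$. It remains open whether an exponent that is polynomial in $n$, $L$ and $1/\mu$ suffices in Theorem 3.2.
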